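\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Compression of Unit Norm Vectors under Adversarial Bit Flips:\\ Thresholds at $1/4$ and $1/3$ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For small $\delta$, a unit vector in $\R^d$ can be described with $O(d\delta+\log d)$ bits and recovered with squared error at most $1-\delta$. We determine how far this saving survives when an adversary, who sees the vector and the message, flips a fixed fraction $p$ of the bits. Messages have fixed length, the guarantee is worst-case, and there is no shared randomness. For $\delta$ below a constant depending on $p$, there are three regimes. If $p<1/4$, the optimal length is still $\Theta(d\delta+\log d)$. If $1/4\le p<1/3$, it is $\Theta(d)$, however small $\delta>0$ is, and this is attained in polynomial time in real arithmetic. If $p>1/3$ and $d$ is large enough in terms of $p$, no scheme of any length achieves any $\delta>0$. Unbiased compressors cease to exist in high dimension as soon as $p>1/4$.
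\end{abstract}

\section{Introduction}
\label{sec:intro}
Clients in federated learning send high dimensional gradients to a server, and they compress them to save bandwidth. Methods with error feedback ask very little of the compressor: it should retain a fraction $\delta>0$ of the squared norm \cite{stich,karimireddy}. Zhu, Ghosh and Mazumdar \cite{zgm} studied this task for worst-case unit vectors in the high distortion regime, where $\delta$ is small. Up to an additive $\log d$, the number of bits needed has order $d\delta$, which can be far less than one bit per coordinate. For unbiased compression with second moment $\omega$, the order is $d/\omega$.

These guarantees assume that the message arrives intact. We ask how far they can be strengthened to cover corrupted messages. A \emph{$b$-bit scheme} consists of an encoder $\Enc:S^{d-1}\to\{\pm1\}^b$, which may use private randomness, and a decoder $\Dec:\{\pm1\}^b\to\R^d$. A \emph{$p$-adversary} knows the scheme, the input $x$ and the transmitted word $z=\Enc(x)$. It replaces $z$ by any word $y$ within Hamming distance $pb$ of $z$.

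\begin{definition}[Robust biased $\delta$-compressor]
\label{def:biased}
Let $0<\delta\le1$. A scheme is a \emph{$p$-robust $\delta$-compressor} if, for every unit vector $x$ and every $p$-adversary,
\[
\E\|\Dec(y)-x\|^2\le 1-\delta .
\]
\end{definition}

\begin{definition}[Robust unbiased $\omega$-compressor]
\label{def:unbiased}
Let $\omega\ge1$. A scheme is a \emph{$p$-robust unbiased $\omega$-compressor} if, for every unit vector $x$ and every $p$-adversary,
\[
\E\,\Dec(y)=x,\qquad \E\|\Dec(y)-x\|^2\le\omega-1 .
\]
\end{definition}

For $p=0$ these are the compressors of \cite{zgm}.

\textbf{Range of $p$:} When $p<1/4$, one can compress and then apply an error-correcting code. Beyond $1/4$, a binary code can protect only a bounded number of messages \cite{plotkin}. Definition~\ref{def:biased}, however, does not require the message to be recovered. List decoding remains possible up to $p=1/2$, and the decoder only needs a vector that is positively correlated with every candidate input. It is therefore not clear in advance where the limit lies.

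\subsection{Our contributions}
We show that there are two limits. The saving in bits ends at $p=1/4$, and recovery itself ends at $p=1/3$. Throughout, $d\ge2$, the fraction $p$ is fixed, and implied constants may depend on $p$.

\paragraph{A linear lower bound from $p=1/4$ on} For $p\ge1/4$, every $p$-robust $\delta$-compressor uses at least $d/4$ bits. For $p>1/4$ and large $d$, it uses at least $d$ bits (Theorem~\ref{thm:quarter}). Neither bound depends on $\delta$. At $\delta=1/d$, for example, the optimal length jumps from order $\log d$ to order $d$.

\paragraph{An order-optimal and efficient compressor up to $p=1/3$} For $0<p<1/3$ and any fixed $\delta$ smaller than
\begin{equation}
\label{eq:delta0}
\delta_0(p)=1-(1-p)(1-\cos 2\pi p)>0,
\end{equation}
we construct a $p$-robust $\delta$-compressor with $O(d)$ bits (Theorem~\ref{thm:pss}). Encoding and decoding take polynomial time in real arithmetic. The constants are large, and we have not optimized them.

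\paragraph{Impossibility beyond $p=1/3$} For $p>1/3$ and $d\ge d_0(p)$, no scheme of any length has smaller worst-case error than the decoder that always outputs zero (Theorem~\ref{thm:third}). This is our main lower bound. It makes no assumption on the encoder. A condition on $d$ is necessary, since in the plane every $p<2/5$ can be tolerated.

\paragraph{A separation between biased and unbiased compressors} Without corruption, the two kinds have the same order of cost when $\delta=1/\omega$. With corruption, unbiased compressors do not exist for $p>1/4$ and large $d$ (Theorem~\ref{thm:unbiased}).

Table~\ref{tab:summary} collects these results. Its first column and its second row follow from standard arguments, which we include for comparison.

\begin{table}[t]
\centering
\caption{Optimal number of bits for fixed $p$, large $d$, $\delta$ at most a constant depending on $p$, and $\omega\ge16$}
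\label{tab:summary}
\begin{tabular}{cccc}
\hline
Compressor & $p<1/4$ & $1/4<p<1/3$ & $p>1/3$\\
\hline
Biased & $\Theta(d\delta+\log d)$ & $\Theta(d)$ & impossible\\
Unbiased & $\Theta(d/\omega+\log d)$ & impossible & impossible\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Quantization}
Without corruption, the trade-off between bits and distortion is studied in \cite{zgm,safaryan,albasyoni,vqsgd,trilemma}. Compression has also been combined with robustness to Byzantine clients \cite{ghosh}. In that setting some clients send arbitrary messages and the other messages arrive intact. Here there is a single message, and any of its bits may be changed.

\subsection{Adversarial Channels and One-Bit Sensing}
Our model is a Euclidean instance of the adversarial joint source-channel problem of Kochman, Mazumdar and Polyanskiy \cite{kmp}. They showed that separating compression from error correction can be suboptimal, mainly through binary sources with Hamming distortion. Recovering a unit vector from adversarially flipped signs of linear measurements is studied in one-bit compressed sensing \cite{pv-robust,matsumoto,cmy}. Those works fix the form of the encoder and bound the error when the fraction of flips is small. To our knowledge, neither the largest tolerable fraction over all encoders nor the jump in length at $1/4$ was previously known.

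\subsection{Topological and Probabilistic Tools}
The averaging step in Theorem~\ref{thm:quarter} follows the idea used by Dubins and Schwarz \cite{dubins} to apply the Borsuk--Ulam theorem to discontinuous maps. We combine it with Plotkin's argument \cite{plotkin}. Theorem~\ref{thm:third} uses the $\mathbb{Z}_3$ version of the Borsuk--Ulam theorem \cite{dold,matousek}. Its passage to a limit adapts the Dovbysh--Sudakov representation \cite{ds} and Gromov's reconstruction theorem \cite{gromov}, and we prove the versions we need. Our encoder is a structured hyperplane tessellation \cite{pv-tess}. Its analysis uses the counting behind the Johnson bound \cite{johnson} and the ratio $(1-\cos\theta)/\theta$ familiar from \cite{gw}. Our decoder borrows dimension reduction through Hermite coefficients from agnostic learning of halfspaces \cite{dkktz}. We apply it in many spaces of constant dimension, which keeps the message length linear.

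\section{Biased $\delta$-Compressors}

We write $d_H$ for Hamming distance, $\rho=d_H/b$ for relative Hamming distance, and $t=\lfloor pb\rfloor$. The angle between unit vectors $x,x'$ is $\theta(x,x')$. We give the lower bounds first and the schemes afterwards.

\subsection{Lower Bounds}

Fix a $p$-robust $\delta$-compressor. Call a word $z$ \emph{good for $x$} if $\|\Dec(y)-x\|^2\le1-\delta$ whenever $d_H(y,z)\le t$. Every $x$ has a good word, because the adversary can choose the worst $y$ for each transmitted word. We begin with the known bounds that hold even for $p=0$; see \cite{zgm,albasyoni}.

\begin{proposition}
\label{prop:basic}
Every $p$-robust $\delta$-compressor has $b\ge d\delta/2$ and $b\ge\log_2(d+1)$.
\end{proposition}
\begin{proof}
If $\|w-x\|^2\le1-\delta$, then $w\ne0$ and $2\ip{w}{x}\ge\delta+\|w\|^2\ge2\sqrt\delta\|w\|$. So at most $2^b$ caps $\{x:\ip{x}{w}\ge\sqrt\delta\|w\|\}$ cover the sphere. Each has measure at most $e^{-d\delta/2}$, which gives the first bound. Given any $d$ vectors, some unit vector is orthogonal to $d-1$ of them and has nonpositive inner product with the last. Hence $2^b\ge d+1$.
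\end{proof}

An encoder need not be continuous. The next lemma replaces it by an object that is.

\begin{lemma}
\label{lem:select}
For every $p$-robust $\delta$-compressor there are probability distributions $\nu_x$ on $\{\pm1\}^b$, depending continuously on $x\in S^{d-1}$, with the following properties.
\begin{itemize}
\item[(a)] If $z\in\supp\nu_x$ and $z'\in\supp\nu_{-x}$, then $d_H(z,z')>2t$.
\item[(b)] If $x_0+x_1+x_2=0$ and $z_a\in\supp\nu_{x_a}$ for $a=0,1,2$, then some two of the $z_a$ are at distance greater than $2t$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\nu_x(z)$ be proportional to
\[
\max\Big\{0,\ \min_{y:\,d_H(y,z)\le t}\ip{x}{\Dec(y)}\Big\}.
\]
These weights are continuous in $x$, and a word that is good for $x$ has positive weight. Suppose that $\sum_a x_a=0$ and $z_a\in\supp\nu_{x_a}$. Then no $y$ lies within distance $t$ of all the $z_a$, since otherwise $\sum_a\ip{x_a}{\Dec(y)}>0$.

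It remains to show that three words with pairwise distances at most $2t$ always have such a $y$. The case of two words follows by repeating one of them. Let $n_a$ count the positions where $z_a$ differs from both other words, labelled so that $n_0\ge n_1\ge n_2$. Then $n_0+n_1=d_H(z_0,z_1)\le2t$. Start from the coordinatewise majority word, and change $r=\max\{0,n_0-t\}$ of the positions where it differs from $z_0$. The distances to the three words become $n_0-r$, $n_1+r$ and $n_2+r$, which are all at most $t$.
\end{proof}

\begin{theorem}
\label{thm:quarter}
Every $p$-robust $\delta$-compressor, with any $\delta>0$, satisfies
\begin{equation}
\label{eq:plotkin}
d<2^s(b-s+1),\qquad\text{where } s=\max\{0,\,b-4t-1\}.
\end{equation}
In particular, $b\ge d/4$ if $p\ge1/4$. If $p>1/4$ and $\log_2(d+1)\ge3/(4p-1)$, then $b\ge d$.
\end{theorem}
\begin{proof}
Split each word into a prefix of length $s$ and a suffix of length $b-s$. For each possible prefix, record its probability under $\nu_x$. Also record the expectation of the suffix multiplied by the indicator of that prefix. The probabilities sum to one, so this information consists of $2^s(b-s+1)-1$ continuous real functions of $x$.

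If \eqref{eq:plotkin} fails, there are at most $d-1$ functions. By the Borsuk--Ulam theorem they take equal values at some pair $x,-x$. Choose a prefix of positive probability, and condition both $\nu_x$ and $\nu_{-x}$ on it. The two conditional suffixes have the same mean $f$, so independent samples of them have expected inner product $\|f\|^2\ge0$. Hence there are $z\in\supp\nu_x$ and $z'\in\supp\nu_{-x}$ with
\[
d_H(z,z')\le\lfloor(b-s)/2\rfloor\le2t,
\]
contrary to Lemma~\ref{lem:select}(a). This proves \eqref{eq:plotkin}.

If $p\ge1/4$, then $s\le2$, and \eqref{eq:plotkin} gives $d<4b$. Under the last hypothesis, Proposition~\ref{prop:basic} gives $4t+1>4pb-3\ge b$. Then $s=0$ and $d\le b$.
\end{proof}

The value $1/3$ comes from triples. Three binary words have average pairwise relative distance at most $2/3$. If the words sent for three vectors at mutual angle $120^\circ$ were equidistant, Lemma~\ref{lem:select}(b) would force $p\le1/3+O(1/b)$. An encoder can, however, make the three distances unequal, as Remark~\ref{rem:pentagon} shows. In high dimension we can recover a weaker symmetry, which turns out to be enough.

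\begin{lemma}
\label{lem:limit}
Suppose that, for infinitely many $d$, there is a $p$-robust $\delta$-compressor with some $\delta=\delta(d)>0$. Then there are a separable real Hilbert space $\mathcal H$, probability measures $\mu_0,\mu_1,\mu_2$ on its unit ball, and an orthogonal operator $U$ on $\mathcal H$ with the following properties. The operator $U$ carries $\mu_a$ to $\mu_{a+1}$, with indices modulo $3$, and all $u_a\in\supp\mu_a$ satisfy
\begin{equation}
\label{eq:triple}
\min_{a<a'}\ip{u_a}{u_{a'}}\le1-4p,\qquad \sum_{a<a'}\ip{u_a}{u_{a'}}\ge-1 .
\end{equation}
\end{lemma}

Appendix~\ref{app:limit} contains the proof. Note that $U^3$ need not be the identity, so the lemma does not provide an equidistant triple. We use isosceles triples and a parity argument instead.

\begin{theorem}
\label{thm:third}
For every $p>1/3$ there is $d_0(p)$ such that, for $d\ge d_0(p)$, no $p$-robust $\delta$-compressor exists for any $\delta>0$ and any number of bits.
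\end{theorem}
\begin{proof}
Suppose not, and apply Lemma~\ref{lem:limit}. Put $\gamma=4p-4/3>0$. Fix $u\in\supp\mu_0$ and define $\kappa(n)=\ip{u}{U^nu}$ for $n\in\mathbb Z$, so that $\kappa(-n)=\kappa(n)$. Call an integer $n\equiv1\pmod3$ \emph{far} if $\kappa(n)\le-1/3-\gamma$, and \emph{near} if $\kappa(n)\ge-1/3$.

Let $n\equiv1\pmod3$, and note that also $-2n\equiv1\pmod3$. The vectors $u,U^nu,U^{2n}u$ lie in the supports of $\mu_0,\mu_1,\mu_2$, respectively. Their inner products are $\kappa(n),\kappa(n),\kappa(-2n)$, so \eqref{eq:triple} reads
\[
\min\{\kappa(n),\kappa(-2n)\}\le-\tfrac13-\gamma,\qquad 2\kappa(n)+\kappa(-2n)\ge-1 .
\]
By the first inequality, one of $n$ and $-2n$ is far. By the second, the other is near. Thus every $n\equiv1\pmod3$ has one of the two types, and multiplication by $-2$ changes the type.

Next we show that the type is periodic. Since $U^3$ preserves $\mu_0$, the open balls of radius $\gamma/2$ about $u,U^3u,U^6u,\dots$ all have the same positive $\mu_0$-measure. Two of them must intersect. Hence $\|U^Nu-u\|<\gamma$ for some positive multiple $N$ of $3$, and $|\kappa(n+N)-\kappa(n)|<\gamma$ for all $n$. Far and near values differ by at least $\gamma$. So the type of $n$ depends only on $n$ modulo $N$.

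Write $N=3^rN'$ with $3\nmid N'$, and take $n=(N')^2\equiv1\pmod3$. For $j\ge1$, the cube of a number that is $1$ modulo $3^j$ is $1$ modulo $3^{j+1}$. Therefore $(-2)^{3^r}\equiv1\pmod{3^r}$, and
\[
(-2)^{3^r}n\equiv n\pmod N .
\]
By periodicity, the two sides have the same type. But the left side is obtained from $n$ by an odd number of multiplications by $-2$, so it has the opposite type. This is a contradiction.
\end{proof}

\begin{remark}
\label{rem:pentagon}
The condition on $d$ cannot be dropped. Split the circle into five consecutive arcs of $72^\circ$. Encode them by the five consecutive cyclic shifts of $(+,+,-,-,-)$, repeating every bit equally often. Non-adjacent arcs receive words at relative distance $4/5$. For $p<2/5$, a received word is therefore consistent with at most two arcs, which are adjacent. Their bisector, scaled by $\cos72^\circ$, achieves $\delta=\cos^272^\circ$. Our proof of Lemma~\ref{lem:limit} uses compactness and gives no explicit value of $d_0(p)$.
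\end{remark}

\begin{remark}
\label{rem:forced}
For $p>1/4$ and large $d$, high distortion is forced: $\delta\le1/3$ for any number of bits. To see this, choose a good word for each standard basis vector. By the Plotkin bound, only a bounded number of these words can be pairwise more than $2t$ apart. By Ramsey's theorem, three of them are then pairwise within $2t$. As in Lemma~\ref{lem:select}, a single output must serve three orthonormal vectors, and its average squared distance from them is at least $2/3$.
\end{remark}

\subsection{Coded Block Quantization}

Below $1/4$, compression followed by error correction is optimal in order. We combine the block selection of \cite{zgm} with rounding and unary coding as in \cite{albasyoni}.

\begin{proposition}
\label{prop:low}
For $p<1/4$ and $\delta\le1/16$, there is a polynomial-time $p$-robust $\delta$-compressor with $O(d\delta+\log d)$ bits.
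\end{proposition}
\begin{proof}
Let $k=\lceil8d\delta\rceil\le d$. Split the coordinates into at most $2d/k$ blocks of length at most $k$. Some block of $x$ has squared norm at least $k/(2d)\ge4\delta$. Let $u$ be this block, normalized, and round $\sqrt k\,u$ to a nearest integer vector $a$. Then $\|a-\sqrt k\,u\|\le\sqrt k/2$, so $a$ makes an angle of at most $30^\circ$ with $u$. Placing $c=a/\|a\|$ in the chosen block, we obtain
\begin{equation}
\label{eq:strong}
\|c\|=1,\qquad\ip{c}{x}\ge\sqrt\delta .
\end{equation}
Thus $\|\sqrt\delta\,c-x\|^2\le1-\delta$. Since $\|a\|_1\le3k/2$, the block index and a signed unary description of $a$ fit into $O(k+\log d)$ bits. For fixed $p<1/4$, binary concatenated codes of constant rate correct a fraction $p$ of errors in polynomial time \cite{forney,grs}. We protect the description with such a code.
\end{proof}

\subsection{Projected Sign Scheme (PSS)}

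To pass $1/4$, we use an encoder whose Hamming distances reproduce angles. The inputs consistent with a received word then stay on one side of a hyperplane, by the following lemma.

\begin{lemma}
\label{lem:johnson}
Let $\Enc$ be a deterministic encoder with $|\rho(\Enc(x),\Enc(x'))-\theta(x,x')/\pi|\le\sigma$ for all $x,x'$. Let $q>0$ satisfy $2q+\sigma\le2/3$, and fix a word $y$. If $w$ is a convex combination of unit vectors $x_i$ with $\rho(\Enc(x_i),y)\le q$, then
\[
\|w\|^2\ge\Delta(q,\sigma):=1-\frac{2q(1-q)+\sigma}{2q+\sigma}\big(1-\cos(\pi(2q+\sigma))\big).
\]
\end{lemma}
\begin{proof}
Write $w=\sum_i\lambda_ix_i$ and $\theta_{ij}=\theta(x_i,x_j)$. We bound both the largest and the average angle. By the triangle inequality, $\theta_{ij}\le\theta_*:=\pi(2q+\sigma)\le2\pi/3$.

Let $a_l$ be the total weight of the words $\Enc(x_i)$ that differ from $y$ at position $l$. The average of the $a_l$ is at most $q\le1/2$. By concavity,
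\[
\sum_{i,j}\lambda_i\lambda_j\frac{\theta_{ij}}{\pi}\le\sigma+\frac1b\sum_{l=1}^b2a_l(1-a_l)\le\sigma+2q(1-q).
\]
The function $(1-\cos\theta)/\theta$ increases on $(0,2\pi/3]$. Indeed, its derivative has the sign of $\theta-\tan(\theta/2)$, which is concave, zero at $0$ and positive at $2\pi/3$. Hence
\[
1-\|w\|^2=\sum_{i,j}\lambda_i\lambda_j(1-\cos\theta_{ij})\le\frac{1-\cos\theta_*}{\theta_*}\sum_{i,j}\lambda_i\lambda_j\theta_{ij},
\]
and the claim follows.
\end{proof}

Observe that $\Delta(p,0)=\delta_0(p)$. Moreover, $1-\delta_0(p)$ is the product of $2p(1-p)$ and $(1-\cos2\pi p)/(2p)$. Both factors increase strictly on $(0,1/3]$, and their product is $1$ at $p=1/3$. This proves the positivity stated in \eqref{eq:delta0}.

A decoder could output the shortest vector in the closed convex hull of all consistent inputs. To make this search efficient, we take signs inside many projections of constant dimension. The scheme has an accuracy parameter $\eta\in(0,1)$. Appendix~\ref{app:pss} specifies the following objects, which depend only on $\eta$:
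\begin{itemize}
\item integers $m,L,K,C$ and unit vectors $s_1,\dots,s_L\in\R^m$;
\item a positive semidefinite $m\times m$ matrix $M(a)$ for each word $a\in\{\pm1\}^L$.
\end{itemize}
We may assume $d>K$, since otherwise we can pad the input with zeros and discard the extra output coordinates. Let $n=Cd$, and draw $P_1,\dots,P_n\in\R^{m\times d}$ with independent $\mathcal N(0,1/m)$ entries. These matrices are fixed once and are known to everyone, including the adversary. Put $u_i(x)=P_ix/\|P_ix\|$, or a fixed unit vector if $P_ix=0$, and set $\sign(0)=1$. Algorithm~\ref{alg:pss} gives the scheme.

\begin{algorithm}[tb]
\caption{Projected Sign Scheme (PSS)}
\label{alg:pss}
\textbf{Input}: Unit vector $x$\\
\textbf{Encoding}: Send the $b=nL$ bits $\sign\ip{s_l}{u_i(x)}$, for $i\le n$ and $l\le L$\\
\textbf{Decoding} of $y=(y_1,\dots,y_n)$, with $y_i\in\{\pm1\}^L$:
\begin{algorithmic}[1]
\STATE Form $M=\frac1n\sum_iP_i^\top M(y_i)P_i$. Let $V$ be the span of its top $K$ eigenvectors, and $\Pi$ the orthogonal projection onto $V$
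\STATE Choose a unit vector $x_\perp$ orthogonal to $V$. Take an $\eta$-net, in angle, of the unit sphere of $V\oplus\R x_\perp$, of size depending only on $K$ and $\eta$
\STATE Keep the net points $x'$ with $\rho(\Enc(x'),y)\le p+8\eta$
\STATE Let $w$ be the shortest vector in the convex hull of their projections $\Pi x'$, or $0$ if no point is kept
\end{algorithmic}
\textbf{Output}: $w$
\end{algorithm}

\begin{lemma}
\label{lem:pss}
With probability at least $1-e^{-d}$ over the matrices $P_i$, the following hold for all unit vectors $x,x'$ and all words $y$.
\begin{itemize}
\item[(a)] $|\rho(\Enc(x),\Enc(x'))-\theta(x,x')/\pi|\le3\eta$.
\item[(b)] If $\Pi$ is computed from $y$ and $\Pi x=\Pi x'$, then $|\rho(\Enc(x),y)-\rho(\Enc(x'),y)|\le4\eta$.
\end{itemize}
\end{lemma}

This lemma is proved in Appendix~\ref{app:pss}. It yields the guarantee for PSS.

\begin{theorem}
\label{thm:pss}
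Fix $0<p<1/3$ and $0<\delta<\delta_0(p)$. For a suitable $\eta=\eta(p,\delta)$, with probability at least $1-e^{-d}$ over the matrices $P_i$, PSS is a $p$-robust $\delta$-compressor. It uses $O(d)$ bits, with a constant depending on $p$ and $\delta$. Encoding and decoding require polynomially many real arithmetic operations in $d$ and one symmetric $d\times d$ eigendecomposition.
\end{theorem}
\begin{proof}
Put $q=p+12\eta$. By continuity, we can choose $\eta$ so that $2q+3\eta\le2/3$ and $\Delta(q,3\eta)-2\eta\ge\delta$. Assume the conclusions of Lemma~\ref{lem:pss}, and let $\rho(\Enc(x),y)\le p$.

We first find a kept point whose projection is close to $\Pi x$. The unit vector $\tilde x=\Pi x+\|x-\Pi x\|x_\perp$ has the same projection as $x$. By (b), $\rho(\Enc(\tilde x),y)\le p+4\eta$. Let $x'$ be a net point within angle $\eta$ of $\tilde x$. By (a),
\[
\rho(\Enc(x'),y)\le p+4\eta+\eta/\pi+3\eta\le p+8\eta .
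\]
So $x'$ is kept, and $\|\Pi x-\Pi x'\|\le\eta$. As $w$ is the shortest vector of a convex set containing $\Pi x'$, we have $\ip{w}{\Pi x'}\ge\|w\|^2$. Since $w\in V$ and $\|w\|\le1$, it follows that $\ip{w}{x}\ge\|w\|^2-\eta$. Therefore
\begin{equation}
\label{eq:error}
\|w-x\|^2\le1-\|w\|^2+2\eta .
\end{equation}

Next we bound $\|w\|$ from below. The projection of any kept point is the midpoint of that point and its reflection in $V$. By (b), the word of the reflection is within relative distance $q$ of $y$. Thus $w$ is a convex combination of unit vectors whose words are all within relative distance $q$ of $y$. Lemma~\ref{lem:johnson} gives $\|w\|^2\ge\Delta(q,3\eta)$, and \eqref{eq:error} gives $\|w-x\|^2\le1-\delta$.

The length is $b=CLd$. The table of matrices $M(a)$, the net and the problem in Step 4 have sizes independent of $d$. Apart from the eigendecomposition, the remaining work consists of matrix products and a bounded number of encodings.
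\end{proof}

Taking $\delta=\delta_0(p)/2$ here and using Theorem~\ref{thm:quarter}, we conclude that the optimal length is $\Theta(d)$ for $1/4\le p<1/3$, uniformly over $0<\delta\le\delta_0(p)/2$.

\begin{remark}
The jump at $1/4$ is due to the absence of shared randomness. Suppose the parties share a uniformly random $k$-dimensional subspace, independent of $x$ but known to the adversary. Let $\alpha$ be the expected norm of the projection of $x$ onto it, so that $\alpha^2=\Theta(k/d)$. Apply Theorem~\ref{thm:pss} with $\delta_1=\delta_0(p)/2$ to the normalized projection, and rescale the output to length $\alpha\sqrt{\delta_1}$. The expected error is at most $1-\alpha^2\delta_1$. For small $\delta$, this uses $O(d\delta+1)$ bits at every $p<1/3$.
\end{remark}

\section{Unbiased $\omega$-Compressors}

An unbiased decoder cannot allow the adversary any influence on its output. It must therefore correct errors, and the middle regime disappears.

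\begin{theorem}
\label{thm:unbiased}
For $p<1/4$ and $\omega\ge16$, the optimal length of a $p$-robust unbiased $\omega$-compressor is $\Theta(d/\omega+\log d)$. For $p>1/4$ and $d$ large enough in terms of $p$, no such compressor exists for any $\omega$.
\end{theorem}
\begin{proof}
Dividing the output of an unbiased $\omega$-compressor by $\omega$ gives a $\delta$-compressor with $\delta=1/\omega$. So Proposition~\ref{prop:basic} supplies the lower bound.

For the upper bound, take the vectors $c$ from Proposition~\ref{prop:low} with $\delta=1/\omega$. By \eqref{eq:strong} and the separating hyperplane theorem, their convex hull contains the ball of radius $\sqrt\delta$. The encoder samples $c$ with mean $\sqrt\delta\,x$ and sends it with the same error-correcting code. The output $c/\sqrt\delta$ has mean $x$ and squared norm $\omega$.

Now let $p>1/4$. If a word $z$ is sent with positive probability for some input, then $\Dec$ is constant on the ball of radius $t$ about $z$. Otherwise an adversary that alters only $z$ would change the mean. These constant values include at least $d+1$ distinct vectors, because their convex hull contains the sphere. We obtain $d+1$ words with pairwise distances at least $2t+1>2pb-1$. Among any $d+1$ unit vectors, two have inner product at least $-1/d$. Applied to the normalized words, this gives $4p-1<1/d+2/b$. Since $b\ge\log_2(d+1)$, this fails for large $d$.
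\end{proof}

\section{Conclusion}
Without shared randomness, the $O(d\delta+\log d)$ cost of high distortion compression withstands every fraction of adversarial bit flips below $1/4$. From $1/4$ up to $1/3$, for small $\delta$, a linear number of bits is necessary and sufficient. Above $1/3$, recovery is impossible in high dimension. We have not settled the endpoint $p=1/3$, the size of $d_0(p)$, or the growth of the constants near the two thresholds. We also leave open the largest achievable $\delta$ for $1/4<p<1/3$, which for large $d$ lies between $\delta_0(p)$ and $1/3$.

\appendices

\section{Proof of Lemma \ref{lem:limit}}
\label{app:limit}

Let $\zeta=e^{2\pi i/3}$. We use the following case of Dold's theorem \cite{dold,matousek}: if $F$ is a continuous map from the unit sphere of $\mathbb C^k$ to $\mathbb C^{k-1}$ with $F(\zeta x)=\zeta F(x)$, then $F$ has a zero.

\begin{proof}
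\emph{Step 1: a triple with many symmetric moments.} Let $\boldsymbol\mu=(\mu_0,\mu_1,\mu_2)$ be a triple of probability measures on the unit ball of a Hilbert space, and write $\boldsymbol\mu^+=(\mu_1,\mu_2,\mu_0)$. A \emph{moment} is specified by labels $a_1,\dots,a_r\in\{0,1,2\}$ and a monomial in the inner products $\ip{\xi_i}{\xi_j}$, $i<j$. Its value on $\boldsymbol\mu$ is the expectation of the monomial for independent $\xi_i\sim\mu_{a_i}$. There are countably many moments. Fix an enumeration $h_1,h_2,\dots$ of them.

Take a dimension $d$ in which a compressor exists, put $k=\lfloor d/2\rfloor$, and regard $\mathbb C^k$ as a subspace of $\R^d$. Divide all words by $\sqrt b$, so that the distributions $\nu_x$ of Lemma~\ref{lem:select} live on the unit sphere of $\R^b$. For a unit vector $x\in\mathbb C^k$, define
\[
\boldsymbol\mu(x)=(\nu_x,\nu_{\zeta x},\nu_{\zeta^2x}),\qquad
F_j(x)=\sum_{a=0}^2\zeta^{-a}h_j(\boldsymbol\mu(\zeta^ax))\quad(1\le j<k).
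\]
The map $F$ is continuous and satisfies $F(\zeta x)=\zeta F(x)$, so it vanishes at some $x$. A real combination of $1,\zeta^{-1},\zeta^{-2}$ is zero only when its coefficients are equal. Also $\boldsymbol\mu(\zeta x)=\boldsymbol\mu(x)^+$. Writing $\boldsymbol\mu^{(d)}=\boldsymbol\mu(x)$, we get
\begin{equation}
\label{eq:moments}
h_j(\boldsymbol\mu^{(d)})=h_j\big((\boldsymbol\mu^{(d)})^+\big)\qquad\text{for }j<\lfloor d/2\rfloor .
\end{equation}

Since $x+\zeta x+\zeta^2x=0$, Lemma~\ref{lem:select}(b) applies. Among any three words taken one from each support, two have distance at least $2t+1>2pb-1$. Moreover, the three pairwise products of any three signs sum to at least $-1$. Hence all $u_a\in\supp\mu^{(d)}_a$ satisfy
\begin{equation}
\label{eq:finite}
\min_{a<a'}\ip{u_a}{u_{a'}}\le1-4p+\frac2b,\qquad\sum_{a<a'}\ip{u_a}{u_{a'}}\ge-1 .
\end{equation}
By Proposition~\ref{prop:basic}, $b\to\infty$ as $d\to\infty$.

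\emph{Step 2: passing to a limit.} Let $\bar\mu^{(d)}$ be the average of the three measures. Rotate $\R^b$ so that the second moment matrix of $\bar\mu^{(d)}$ is diagonal, with entries $\lambda_1\ge\lambda_2\ge\cdots$ summing to $1$. Then embed $\R^b$ in $\ell^2$. Write $\ip{\xi}{\xi'}_r$ for the inner product of the first $r$ coordinates. Since $\mu_a^{(d)}\le3\bar\mu^{(d)}$, independent $\xi\sim\mu^{(d)}_a$ and $\xi'\sim\mu^{(d)}_{a'}$ satisfy
\begin{equation}
\label{eq:tail}
\E\big(\ip{\xi}{\xi'}-\ip{\xi}{\xi'}_r\big)^2\le9\sum_{j>r}\lambda_j^2\le\frac9r .
\end{equation}

The unit ball of $\ell^2$ is compact and metrizable under coordinatewise convergence, and this topology has the same Borel sets as the norm. Along a subsequence of dimensions, each $\mu^{(d)}_a$ therefore converges weakly, for this topology, to a probability measure $\mu_a$.

Consider any finite family of independent samples. For fixed $r$, their truncated inner products converge jointly in distribution, since they are continuous functions. By \eqref{eq:tail}, truncation changes the inner product of two distinct samples by little, uniformly in $d$. For the limit measures, $\ip{\xi}{\xi'}_r\to\ip{\xi}{\xi'}$ pointwise as $r\to\infty$. So the full inner products of distinct samples also converge jointly in distribution.

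It follows from \eqref{eq:moments} that $\boldsymbol\mu=(\mu_0,\mu_1,\mu_2)$ and $\boldsymbol\mu^+$ have all moments equal. It follows from \eqref{eq:finite} that \eqref{eq:triple} holds almost surely for independent $u_a\sim\mu_a$. From now on we use the norm topology. The conditions \eqref{eq:triple} are closed in that topology, so they hold throughout the product of the supports. Let $\mathcal H$ be the closed span of the three supports.

\emph{Step 3: constructing $U$.} For each index $i=(a,l)\in\{0,1,2\}\times\mathbb N$, take independent samples $\xi_i\sim\mu_a$. Likewise take independent samples $\xi'_i\sim\mu_{a+1}$. The bounded arrays $(\ip{\xi_i}{\xi_j})_{i\ne j}$ and $(\ip{\xi'_i}{\xi'_j})_{i\ne j}$ have the same moments, and hence the same law. We can therefore couple the two families so that the arrays coincide: draw the array first, and then draw each family conditionally on it.

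Almost surely, every sample lies in the support of its law, and each of the six sequences of empirical measures converges weakly to its law. Fix such an outcome. In either family, every neighborhood of a sample then contains infinitely many other samples.

We claim that $\|\xi_i\|=\|\xi'_i\|$ for every $i$. Choose distinct indices $j_1,j_2,\dots$, all different from $i$, with $\xi_{j_n}\to\xi_i$. For each $j\ne i$,
\[
\lim_n\ip{\xi'_{j_n}}{\xi'_j}=\lim_n\ip{\xi_{j_n}}{\xi_j}=\ip{\xi_i}{\xi_j}=\ip{\xi'_i}{\xi'_j}.
\]
The vector $\xi'_i$ is a limit of vectors $\xi'_j$ with $j\ne i$, and all norms are at most $1$. Hence $\ip{\xi'_{j_n}}{\xi'_i}\to\|\xi'_i\|^2$. On the other hand, $\ip{\xi'_{j_n}}{\xi'_i}=\ip{\xi_{j_n}}{\xi_i}\to\|\xi_i\|^2$. This proves the claim.

The two families thus have the same Gram matrix, and each spans a dense subspace of $\mathcal H$. So $\xi_i\mapsto\xi'_i$ extends to an orthogonal operator $U$ on $\mathcal H$. It carries the empirical measures of the first family to those of the second. In the limit, it carries $\mu_a$ to $\mu_{a+1}$.
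\end{proof}

\section{Proof of Lemma \ref{lem:pss}}
\label{app:pss}

\begin{proof}
\emph{Step 1: parameters and projections.} Expand $\sign=\sum_{j\ge1}c_j\psi_j$ in the orthonormal Hermite polynomials $\psi_j$, so that $\sum_jc_j^2=1$. Choose $J$ with $\sum_{j>J}c_j^2\le\eta^2$, and set
\[
K=\lceil8J^2/\eta^2\rceil,\qquad\beta=K^{-2},\qquad m=\lceil32/\beta^2\rceil .
\]
Then $2J\beta\le\eta$ and $3\beta/2\le\eta^2$. We claim that, for a large enough $C$, with probability at least $1-e^{-d}$ all unit vectors $x,x'$ satisfy
\begin{equation}
\label{eq:uniform}
R(x,x'):=\frac1n\sum_{i=1}^n\big|\ip{P_ix}{P_ix'}-\ip{x}{x'}\big|\le\beta .
\end{equation}
For fixed $x,x'$, the summands are independent and uniformly subexponential, with mean at most $\sqrt{2/m}\le\beta/4$. By Bernstein's inequality, $R(x,x')>\beta/2$ has probability at most $e^{-cn}$, where $c>0$ depends only on $\eta$. Take a union bound over all pairs from a $1/4$-net of the sphere with at most $9^d$ points. Since $R$ is a seminorm in each argument, its supremum over unit vectors is at most twice its maximum over the net. Any integer $C\ge(1+\ln81)/c$ therefore gives the claim. We assume \eqref{eq:uniform} from now on.

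\emph{Step 2: the directions $s_l$.} The sphere $S^{m-1}$ can be partitioned into finitely many cells of equal measure and arbitrarily small diameter \cite{fs}. Let $L$ be the number of cells, and pick a point $s_l$ in the $l$th cell. For $g\sim\mathcal N(0,I_m)$, let $l(g)$ be the cell containing $g/\|g\|$; it is uniform on $\{1,\dots,L\}$. For a unit vector $u$, the signs of $\ip{g}{u}$ and $\ip{s_{l(g)}}{u}$ can differ only if $|\ip{g}{u}|/\|g\|$ is at most the cell diameter. We make the diameter so small that
\begin{equation}
\label{eq:cells}
\Pr\big(\sign\ip{g}{u}\ne\sign\ip{s_{l(g)}}{u}\big)\le\eta\qquad\text{for all unit }u .
\end{equation}

\emph{Step 3: proof of (a).} Write $u_i=u_i(x)$ and $u_i'=u_i(x')$. A Gaussian hyperplane separates $u_i$ from $u_i'$ with probability $\theta(u_i,u_i')/\pi$. By \eqref{eq:cells}, the relative distance between the $i$th groups of $L$ bits of $\Enc(x)$ and $\Enc(x')$ is within $2\eta$ of this number. Also,
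\[
|\ip{u_i}{u_i'}-\ip{P_ix}{P_ix'}|\le\big|1-\|P_ix\|\|P_ix'\|\big|\le\big|1-\|P_ix\|^2\big|+\big|1-\|P_ix'\|^2\big| .
\]
So by \eqref{eq:uniform}, the average of $|\ip{u_i}{u_i'}-\ip{x}{x'}|$ over $i$ is at most $3\beta$. For angles $\theta,\theta'\in[0,\pi]$,
\[
|\cos\theta-\cos\theta'|\ge2\sin^2\frac{\theta-\theta'}{2}\ge2\Big(\frac{\theta-\theta'}{\pi}\Big)^2 .
\]
By Cauchy--Schwarz, the average of $|\theta(u_i,u_i')-\theta(x,x')|/\pi$ is at most $\sqrt{3\beta/2}\le\eta$. This proves (a).

\emph{Step 4: the matrices $M(a)$.} Let $H_j(g)$ be the normalized Hermite tensor of order $j$. It satisfies $\ip{H_j(g)}{u^{\otimes j}}=\psi_j(\ip{g}{u})$ for unit $u$. The maps $T\mapsto\ip{H_j(g)}{T}$ are isometries from the symmetric tensors of order $j$, with the Frobenius norm, onto mutually orthogonal subspaces of Gaussian $L^2$.

For $a\in\{\pm1\}^L$, put $T_j=\E[a_{l(g)}H_j(g)]$. Bessel's inequality gives $\sum_j\|T_j\|^2\le1$. Let $T_j[v]$ denote the contraction of $T_j$ with $v\in\R^m$ in one index, and define $M(a)$ by
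\[
v^\top M(a)v=\sum_{j=1}^J\|T_j[v]\|^2 .
\]
Then $M(a)$ is positive semidefinite and $\tr M(a)\le1$. For a positive semidefinite matrix $B$, write $\|v\|_B=(v^\top Bv)^{1/2}$.

Define the agreement of $a$ with a unit vector $u$ by $A_a(u)=\frac1L\sum_la_l\sign\ip{s_l}{u}$. By \eqref{eq:cells}, it is within $2\eta$ of $\E[a_{l(g)}\sign\ip{g}{u}]$. By the choice of $J$, the latter is within $\eta$ of $\sum_{j\le J}c_j\ip{T_j}{u^{\otimes j}}$. Replacing one factor at a time gives
\[
|\ip{T_j}{u^{\otimes j}-u'^{\otimes j}}|\le j\,\|T_j[u-u']\|
\]
for unit $u,u'$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:local}
|A_a(u)-A_a(u')|\le6\eta+J\|u-u'\|_{M(a)} .
\end{equation}

\emph{Step 5: proof of (b).} Fix $y$, and let
\[
A(x)=\frac1n\sum_iA_{y_i}(u_i(x))=1-2\rho(\Enc(x),y).
\]
We have $\|u_i(x)-P_ix\|\le|1-\|P_ix\|^2|$, and the right side has average at most $\beta$. Also $\|v\|_{M(y_i)}\le\|v\|$ for every $v$. Averaging \eqref{eq:local} and using Cauchy--Schwarz, we obtain
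\begin{equation}
\label{eq:global}
|A(x)-A(x')|\le6\eta+2J\beta+J\|x-x'\|_M ,
\end{equation}
where $M$ is the matrix in Algorithm~\ref{alg:pss}.

It remains to show that $M$ has few large eigenvalues. Let $X\in\R^{d\times K}$ have the top $K$ orthonormal eigenvectors of $M$ as its columns. Use $\tr M(y_i)\le1$, and apply \eqref{eq:uniform} to the $K^2$ pairs of columns. This gives
\[
\tr(X^\top MX)\le\frac1n\sum_i\|X^\top P_i^\top P_iX\|_{\mathrm{op}}\le1+K^2\beta=2 .
\]
So the $K$th largest eigenvalue of $M$ is at most $2/K$. If $\Pi x=\Pi x'$, then $x-x'$ is orthogonal to $V$ and has norm at most $2$. Hence $J\|x-x'\|_M\le J\sqrt{8/K}\le\eta$. Now \eqref{eq:global} gives $|A(x)-A(x')|\le8\eta$, which is (b).
\end{proof}

\end{document}
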